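\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\scc}{\mathsf{scc}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\pos}{\mathsf{pos}}

\title{The Implication Problem for Functional Dependencies\\
and Nonunary Marginal Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider implication among functional dependencies, marginal identities, and marginal distribution equivalences over finite probability distributions. Hirvonen obtained a complete axiomatization, Armstrong relations, and a polynomial-time algorithm when the last two kinds of atoms are unary, and asked about higher arities. We allow all arities, with no variable repeated within one side of an identity. Marginal identities link the variables into a graph. We call a set of premises \emph{safe} if no variable connected to a cycle formed by nonunary identities occurs on the left of a functional dependency or in a distribution equivalence. This includes Hirvonen's class and all sets of marginal identities. For safe premises and arbitrary conclusions, we give a sound and complete axiomatization and construct Armstrong relations. Implication from safe premises is in polynomial time for every fixed bound on the arity of the identities, and EXPTIME-complete without a bound. Safety cannot be dropped: with two identities, one cycle, and one offending functional dependency, implication is $\Pi^0_1$-complete. It is also undecidable for unary functional dependencies and identities of arity at most two.
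\end{abstract}

\section{Introduction}

Constraints on a probability distribution may concern its support or its weights. A functional dependency (FD) is of the first kind: it says that some variables determine others. A marginal identity (MI) is of the second kind: it says that two tuples of variables have the same distribution. A marginal distribution equivalence (MDE) says that two distributions become the same after a renaming of values. Many familiar assumptions are marginal identities between tuples of length greater than one. For example, $x_0x_1x_2\approx x_1x_2x_3$ expresses stationarity, and $xy\approx yx$ expresses exchangeability.

The \emph{implication problem} asks whether every finite distribution that satisfies a finite set $\Sigma$ of such atoms satisfies a further atom $\sigma$. Hirvonen \cite{Hir23} solved it for FDs together with \emph{unary} MIs and MDEs. She gave a complete axiomatization, constructed Armstrong relations, and found a polynomial-time algorithm. Her first open question is whether the axiomatization extends to nonunary atoms. She also points out that the undecidability proof for functional and inclusion dependencies \cite{CV85} does not directly carry over to FDs and MIs.

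We answer this question. The answer depends on the graph that joins $x_i$ to $y_i$ for every premise $x_1\dots x_k\approx y_1\dots y_k$. As in \cite{HV22,Hir25}, neither side of an MI repeats a variable. A variable is \emph{cyclic} if it is connected to a cycle whose edges all come from nonunary MIs. The set $\Sigma$ is \emph{safe} if no cyclic variable occurs on the left of one of its FDs or in one of its MDEs. Nothing is required of $\sigma$.

In Section \ref{sec:ax}, we give an axiomatization that is complete for safe sets of FDs, MIs, and MDEs of all arities, and we show that every safe set has an Armstrong relation (Theorem \ref{thm:main}). We then prove that no effective axiomatization covers all sets. Implication is already undecidable when the graph has a single cycle and the removal of a single FD would make $\Sigma$ safe (Theorem \ref{thm:onecycle}). It is also undecidable for unary FDs and MIs of arity at most two (Theorem \ref{thm:binary}). Section \ref{sec:sim} shows that the MIs of a safe set can be replaced by MDEs when the conclusion is an FD or an MDE. In Section \ref{sec:complexity}, we show that implication from safe sets is in polynomial time for each fixed bound on the arity of the MIs, and that it is EXPTIME-complete in general.

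Safe sets include the classes of two earlier completeness theorems. One is Hirvonen's. The other is the theorem of Hannula and Virtema \cite{HV22} for MIs alone, which we use in our proof. Later work has combined unary MIs and MDEs with probabilistic independence \cite{Hir24}, and has replaced probabilities by annotations from semirings or monoids \cite{Hir25,HIV26}. In these papers, MIs are unary whenever they are axiomatized together with FDs. The undecidability theorems of Li \cite{Li22} and of K\"uhne and Yashfe \cite{KY22} rely on independence statements, which are not available here.

Our completeness proof takes its outline from Cosmadakis, Kanellakis, and Vardi \cite{CKV90} and from \cite{Hir23}. From them come the cycle rules, the numbering of the strongly connected components of a colored graph, and the use of repeated rows to equalize counts. Representing closed sets of variables by rows is classical \cite{Arm74,BDFS84}. Nonunary atoms require two further steps. We solve for the multiplicities of all closed sets at once, so that entire patterns of zeroes are balanced. We then choose the nonzero values by transporting the names of the rows along the trees of the graph. In the undecidability proofs, we use a key to read an MI as a function on rows. This is the idea behind the relational reductions of Mitchell \cite{Mit83} and of Chandra and Vardi \cite{CV85}. Here the functions are necessarily permutations, so we work with finite groups and with periodic labelings of the plane, in the spirit of the periodic domino problem \cite{GK72}.

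\section{Preliminaries}

Let $D$ be a finite nonempty set of variables. We write $X,Y,Z$ for subsets of $D$ and $XY$ for $X\cup Y$, and we identify a variable with its singleton. The set of variables of a tuple $\bar x$ is $\var(\bar x)$. For a set $I$ of positions, $\bar x_I$ is the corresponding subtuple.

A \emph{probabilistic team}, or simply a \emph{team}, is a finitely supported probability distribution $\X$ on assignments of values to $D$. The assignments of positive probability are its \emph{rows}. The \emph{values of $X$} are the restrictions $s(X)$ of the rows $s$, and each has a marginal probability. We use three kinds of atoms.
\begin{itemize}
\item[(i)] The FD $X\to Y$ holds if any two rows that agree on $X$ agree on $Y$.
\item[(ii)] The MI $\bar x\approx\bar y$ holds if $\bar x$ and $\bar y$ have the same distribution. Here $\bar x$ and $\bar y$ are repetition-free tuples of the same length $k\geq1$, called the \emph{arity}. The two tuples may share variables.
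\item[(iii)] The MDE $X\approx^*Y$ holds if there is a probability-preserving bijection between the values of $X$ and the values of $Y$.
\end{itemize}
In \cite{Hir23}, FDs are written ${=}(\bar x,\bar y)$, and FDs and MDEs have tuples as arguments. Order and repetition do not affect these atoms, so we use sets. An atom is \emph{unary} if each side is a single variable.

Throughout, $\Sigma$ is a finite set of atoms over $D$. We write $\Sigma\models\sigma$ if every team satisfying $\Sigma$ satisfies $\sigma$. Following \cite{Hir23}, an \emph{Armstrong relation} for $\Sigma$ is a team that satisfies exactly the atoms over $D$ implied by $\Sigma$. Unlike those constructed in \cite{Hir23}, ours need not be uniform distributions.

A finite nonempty family $(s_b)_{b\in B}$ of assignments, possibly with repetitions, determines a team, namely the distribution of $s_b$ for a uniformly random $b\in B$. We say that the family satisfies an atom if this team does. The family satisfies $\bar x\approx\bar y$ if and only if there is a permutation $\pi$ of $B$ with
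\begin{equation}\label{eq:perm}
s_{\pi(b)}(\bar y)=s_b(\bar x)\qquad\text{for all }b\in B.
\end{equation}

\begin{lemma}\label{lem:rational}
If $\Sigma\not\models\sigma$, then some finite family satisfies $\Sigma$ and violates $\sigma$. Consequently, the implication problem is in $\Pi^0_1$, that is, its complement is recursively enumerable.
\end{lemma}
\begin{proof}
Fix a counterexample and regard the weights of its rows as unknowns. FDs depend only on the set of rows. Each MI of $\Sigma$ is a system of linear equations with integer coefficients. So is each MDE of $\Sigma$, once we fix a bijection that witnesses it. Together with the equation for the total weight, these define an affine space in which the rational points are dense. Positivity of the weights and failure of $\sigma$ are open conditions. Hence there is a counterexample with rational weights, and clearing denominators gives a family. Finite families with values in $\mathbb N$ can be enumerated and tested.
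\end{proof}

\section{Axiomatization for FDs+MIs+MDEs}\label{sec:ax}

We first list the rules and prove that they are complete for safe sets. Section \ref{sec:undec} shows that no effective system is complete for all sets.

\subsection{Axioms}

For FDs, we use Armstrong's rules \cite{Arm74}.
\begin{itemize}
\item[] FD1: $X\to Y$ whenever $Y\subseteq X$.
\item[] FD2: If $X\to Y$ and $Y\to Z$, then $X\to Z$.
\item[] FD3: If $X\to Y$, then $XZ\to YZ$.
\end{itemize}
The rules MDE1--MDE3 are reflexivity, symmetry, and transitivity of $\approx^*$. The rules MI1--MI3 are reflexivity, symmetry, and transitivity of $\approx$. MIs can also be projected and permuted.
\begin{itemize}
\item[] MI4: If $x_1\dots x_k\approx y_1\dots y_k$, then $x_{i_1}\dots x_{i_l}\approx y_{i_1}\dots y_{i_l}$ for distinct $i_1,\dots,i_l$.
\end{itemize}
The remaining rules connect the different kinds of atoms.
\begin{itemize}
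\item[] MI \& MDE: If $\bar x\approx\bar y$, then $\var(\bar x)\approx^*\var(\bar y)$.
\item[] MI \& FD: If $\bar x\approx\bar y$, $u\approx v$, and $\emptyset\to u$, then $\bar xu\approx\bar yv$, provided that $u\notin\var(\bar x)$ and $v\notin\var(\bar y)$.
\item[] Cycle rule, for each $\ell\geq1$: If $X_i\to Y_i$ and $Y_i\approx^*X_{i+1}$ for all $i\in\Z_\ell$, then $Y_i\to X_i$ and $X_i\approx^*Y_i$ for all $i\in\Z_\ell$.
\end{itemize}
The last schema is the one from \cite{Hir23}, with sets in place of single variables. We write $\Sigma\vdash\sigma$ if $\sigma$ is derivable from $\Sigma$ by these rules.

All the rules are sound. For MI \& FD, the premises force $u$ and $v$ to have the same constant value. For the cycle rule, the argument of \cite{Hir23} applies. An FD $X_i\to Y_i$ gives a surjection from the values of $X_i$ onto those of $Y_i$, and the two sides of an MDE have equally many values. Going around the cycle, we see that all the surjections are bijections. Their inverses witness the reversed FDs, and they preserve probabilities. The other rules are immediate.

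We will use the following result.

\begin{theorem}[Hannula and Virtema {\cite[Theorem 33]{HV22}}]\label{thm:HV}
If $\Sigma\cup\{\sigma\}$ is a finite set of MIs, then $\Sigma\models\sigma$ if and only if $\sigma$ is derivable from $\Sigma$ by MI1--MI4.
\end{theorem}

\subsection{Completeness and Armstrong relations}

\begin{definition}\label{def:safe}
The undirected multigraph $G(\Sigma)$ has vertex set $D$. For each MI $\bar x\approx\bar y$ in $\Sigma$ and each position $i$, it has a separate edge between $x_i$ and $y_i$. Loops and pairs of parallel edges count as cycles. A variable is \emph{cyclic} if its connected component contains a cycle none of whose edges comes from a unary MI. The set $\Sigma$ is \emph{safe} if no cyclic variable occurs on the left of an FD of $\Sigma$ or in an MDE of $\Sigma$.
\end{definition}

Thus $\Sigma$ is safe if all its MIs are unary, or more generally if the edges of its nonunary MIs form a forest. It is also safe if it consists only of MIs. Note that $x\approx y$ is derivable by MI1--MI4 whenever $x$ and $y$ are in the same component of $G(\Sigma)$.

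\begin{example}
Let $\Sigma=\{x_0x_1x_2\approx x_1x_2x_3,\ x_0x_1\to x_2\}$. The graph $G(\Sigma)$ is a path, so $\Sigma$ is safe. We can derive $x_0x_1\to x_1x_2$ and $x_1x_2\approx^*x_0x_1$, and the cycle rule gives $x_1x_2\to x_0$. In other words, a stationary second-order recurrence on finitely many values can be run backwards.
\end{example}

Our first lemma splits values as finely as possible in the noncyclic columns while preserving the MIs of $\Sigma$.

\begin{lemma}\label{lem:refine}
Let $(a_b)_{b\in B}$ be a family with values in $\mathbb N$ that satisfies the MIs of $\Sigma$. There is a family $(s_b)_{b\in B}$ with the following properties.
\begin{itemize}
\item[(i)] It satisfies the MIs of $\Sigma$.
\item[(ii)] Each value $s_b(v)$ is a pair with first coordinate $a_b(v)$.
\item[(iii)] For $b\neq b'$, we have $s_b(v)=s_{b'}(v)$ if and only if $a_b(v)=a_{b'}(v)$ and, in addition, this common value is $0$ or $v$ is cyclic.
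\end{itemize}
\end{lemma}
\begin{proof}
As long as the edge of some unary MI lies on a cycle, delete that MI. This changes neither the components nor the cyclic variables, and the deleted MI follows from the remaining ones. We may therefore assume that the noncyclic variables induce a forest.

For each MI $\alpha=(\bar x\approx\bar y)$ of $\Sigma$, choose a permutation $\pi_\alpha$ that witnesses it for $(a_b)_{b\in B}$, as in \eqref{eq:perm}. Attach a permutation $\beta_v$ of $B$ to every noncyclic variable $v$ so that
\[
\beta_{y_i}\circ\pi_\alpha=\beta_{x_i}
\]
for every edge of the forest, where the edge comes from position $i$ of $\alpha$. To do so, choose the identity at one vertex of each tree and use the equations to propagate the choice. With a new symbol $*$, put
\[
s_b(v)=\begin{cases}
(a_b(v),\beta_v(b))&\text{if $v$ is noncyclic and $a_b(v)\neq0$,}\\
(a_b(v),*)&\text{otherwise.}
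\end{cases}
\]
The ends of an edge are both cyclic or both noncyclic. Hence $s_{\pi_\alpha(b)}(y_i)=s_b(x_i)$ for all $\alpha$, $i$, and $b$, which proves (i). Properties (ii) and (iii) follow from the definition and the injectivity of $\beta_v$.
\end{proof}

Let $E(\Sigma)$ consist of the MDEs of $\Sigma$ and all atoms $\var(\bar x_I)\approx^*\var(\bar y_I)$, where $\bar x\approx\bar y$ is in $\Sigma$ and $I$ is a set of positions. Every member of $E(\Sigma)$ is derivable from $\Sigma$. A set $C\subseteq D$ is \emph{closed} under an FD $X\to Y$ if $X\subseteq C$ implies $Y\subseteq C$. The next lemma reduces the construction of teams to a counting problem.

\begin{lemma}\label{lem:sets}
Let $\Sigma$ be safe, let $(C_b)_{b\in B}$ be a finite family of subsets of $D$, and put
\[
\nu(X)=|\{b\in B\mid X\subseteq C_b\}|.
\]
Suppose that every $C_b$ is closed under the FDs of $\Sigma$, and that $\nu(X)=\nu(Y)$ for every $X\approx^*Y$ in $E(\Sigma)$. Then there is a team $\X\models\Sigma$ such that, for all $X,Y\subseteq D$,
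\begin{itemize}
\item[(i)] if $\X\models X\to Y$, then every $C_b$ is closed under $X\to Y$, and
\item[(ii)] if $\X\models X\approx^*Y$, then $\nu(X)=\nu(Y)$.
\end{itemize}
\end{lemma}
\begin{proof}
Adding copies of $D$ to the family increases all the numbers $\nu(X)$ by the same amount, so it affects neither the hypotheses nor the conclusions. Assume therefore that more than half of the sets $C_b$ equal $D$.

Let $a_b(v)=0$ if $v\in C_b$, and $a_b(v)=1$ otherwise. Consider an MI $\bar x\approx\bar y$ of $\Sigma$ and a set $I$ of positions. By inclusion--exclusion, the number of $b$ for which $a_b(\bar x)$ has zeroes exactly at the positions in $I$ is
\[
\sum_{J\supseteq I}(-1)^{|J\setminus I|}\,\nu(\var(\bar x_J)).
\]
The hypothesis gives the same number for $\bar y$. Thus $(a_b)_{b\in B}$ satisfies the MIs of $\Sigma$. Apply Lemma \ref{lem:refine}, and let $\X$ be the team of the resulting family $(s_b)_{b\in B}$.

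For $X\subseteq D$, partition $B$ according to the value $s_b(X)$. By Lemma \ref{lem:refine}(iii), the set $\{b\mid X\subseteq C_b\}$ is one of the classes. If $X$ has no cyclic variable, then every other class is a singleton.

We check that $\X\models\Sigma$. The MIs hold by Lemma \ref{lem:refine}(i). Let $X\to Y$ be in $\Sigma$, and suppose that $s_b(X)=s_{b'}(X)$ with $b\neq b'$. By safety, $X$ has no cyclic variable, so $C_b$ and $C_{b'}$ both contain $X$. They then contain $Y$, and $s_b(Y)=s_{b'}(Y)$. Next let $X\approx^*Y$ be in $\Sigma$. By safety, each of the two partitions has one class of size $\nu(X)=\nu(Y)$, and all its other classes are singletons. So the MDE holds.

For (i), suppose that $X\subseteq C_b$ and $Y\not\subseteq C_b$, and choose $b'$ with $C_{b'}=D$. Then $s_b$ and $s_{b'}$ violate $X\to Y$. For (ii), note that $\nu(X)>|B|/2$ for every $X\subseteq D$. Hence $\nu(X)/|B|$ is the largest probability of a value of $X$, and an MDE preserves this number.
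\end{proof}

We now solve the counting problem. For a set $\Delta$ of FDs, let $\cl_\Delta(X)$ be the least superset of $X$ that is closed under $\Delta$. The FD $X\to Y$ is derivable from $\Delta$ by FD1--FD3 exactly when $Y\subseteq\cl_\Delta(X)$.

\begin{definition}
The graph $H(\Sigma,\Delta)$ has all subsets of $D$ as its vertices. It has a directed \emph{red} edge from $X$ to $Y$ whenever $Y\subseteq\cl_\Delta(X)$, and an undirected \emph{blue} edge between $X$ and $Y$ whenever $X\approx^*Y$ is in $E(\Sigma)$. Strongly connected components are taken with respect to both colors. We call $\Delta$ \emph{saturated} for $\Sigma$ if
\begin{itemize}
\item[(i)] $\Delta$ contains the FDs of $\Sigma$,
\item[(ii)] every member of $\Delta$ is derivable from $\Sigma$, and
\item[(iii)] the reverse of every red edge inside a strongly connected component is a red edge.
\end{itemize}
\end{definition}

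\begin{lemma}\label{lem:cycle}
Suppose that every member of $\Delta$ is derivable from $\Sigma$, and that $X$ and $Y$ are in the same strongly connected component of $H(\Sigma,\Delta)$. Then $\Sigma\vdash X\approx^*Y$. If there is also a red edge from $X$ to $Y$, then $\Sigma\vdash Y\to X$. In particular, the set of all FDs derivable from $\Sigma$ is saturated.
\end{lemma}
\begin{proof}
Take a closed walk through $X$ and $Y$ that uses the red edge from $X$ to $Y$, if there is one. Its edges stand for derivable atoms. After inserting trivial atoms $Z\to Z$ and $Z\approx^*Z$, they form the antecedent of a cycle rule. The rule reverses every FD of the walk and gives an MDE between its sides. Now MDE3 gives $X\approx^*Y$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $\Sigma$ be safe and let $\Delta$ be saturated for $\Sigma$. There is a team $\X_0\models\Sigma$ such that, for all $X,Y\subseteq D$,
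\begin{itemize}
\item[(i)] $\X_0\models X\to Y$ iff $Y\subseteq\cl_\Delta(X)$ iff $\Sigma\vdash X\to Y$, and
\item[(ii)] $\X_0\models X\approx^*Y$ iff $X$ and $Y$ are in the same strongly connected component of $H(\Sigma,\Delta)$ iff $\Sigma\vdash X\approx^*Y$.
\end{itemize}
\end{lemma}
\begin{proof}
Give the strongly connected components distinct natural numbers so that every edge leaving a component leads to a larger number. Let $\scc(X)$ be the number of the component of $X$, and put
\[
N=2^{|D|},\qquad f(X)=N^{\scc(X)}.
\]
There are red edges in both directions between $X$ and $\cl_\Delta(X)$, so $f(X)=f(\cl_\Delta(X))$.

In this proof, $C$ and $C'$ range over the sets closed under $\Delta$. If $C\subsetneq C'$, there is a red edge from $C'$ to $C$ but none from $C$ to $C'$. By saturation, the two sets lie in different components, and so $f(C')\leq f(C)/N$. Define integers $m(C)$, starting from $C=D$ and proceeding downwards, by
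\[
m(C)=f(C)-\sum_{C'\supsetneq C}m(C').
\]
We claim that $0<m(C)\leq f(C)$. Indeed, if this holds for all $C'\supsetneq C$, then the sum has at most $N-1$ terms, each positive and at most $f(C)/N$.

Consider the family with $m(C)$ copies of each $C$. A closed set contains $X$ exactly when it contains $\cl_\Delta(X)$, so
\[
\nu(X)=\sum_{C\supseteq\cl_\Delta(X)}m(C)=f(\cl_\Delta(X))=f(X).
\]
The function $f$ agrees on the ends of each blue edge. Hence Lemma \ref{lem:sets} applies and gives a team $\X_0\models\Sigma$.

If $\X_0\models X\to Y$, then $Y\subseteq\cl_\Delta(X)$, because $\cl_\Delta(X)$ occurs in the family. This in turn gives $\Sigma\vdash X\to Y$. If $\X_0\models X\approx^*Y$, then $f(X)=f(Y)$, so $X$ and $Y$ are in the same component. This gives $\Sigma\vdash X\approx^*Y$ by Lemma \ref{lem:cycle}. Finally, every derivable atom holds in $\X_0$ by soundness.
\end{proof}

It remains to treat conclusions that are MIs. Let $K=\{v\in D\mid\Sigma\vdash\emptyset\to v\}$. We observe that
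\begin{equation}\label{eq:const}
\text{if $X\subseteq K$, and $\Sigma\vdash X\to Y$ or $\Sigma\vdash X\approx^*Y$, then $Y\subseteq K$.}
\end{equation}
For an FD, this follows from FD1--FD3. For an MDE, apply the cycle rule to $\emptyset\to X$, $X\approx^*Y$, $Y\to\emptyset$, and $\emptyset\approx^*\emptyset$. In particular, $K$ is a union of components of $G(\Sigma)$.

\begin{lemma}\label{lem:MI}
Let $\Sigma$ be safe, let $\sigma$ be an MI $\bar u\approx\bar v$, and put $J=\{i\mid u_i\notin K\}$. The following are equivalent.
\begin{itemize}
\item[(i)] $\Sigma\models\sigma$.
\item[(ii)] For every $i$, the variables $u_i$ and $v_i$ are in the same component of $G(\Sigma)$. Moreover, if $J\neq\emptyset$, then $\bar u_J\approx\bar v_J$ is derivable from the MIs of $\Sigma$ by MI1--MI4.
\item[(iii)] $\Sigma\vdash\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
Soundness gives (iii)$\Rightarrow$(i). Under (ii), all the atoms $u_i\approx v_i$ are derivable. Start with $\bar u_J\approx\bar v_J$, or with $u_1\approx v_1$ if $J$ is empty. Add the missing positions by MI \& FD, and restore their order by MI4. This proves (iii).

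Assume (i). The one-row team that assigns to each variable its own component of $G(\Sigma)$ satisfies $\Sigma$. This proves the first part of (ii), and it follows that $v_i\notin K$ for $i\in J$.

Suppose that the second part fails. By Theorem \ref{thm:HV} and Lemma \ref{lem:rational}, some family $(a_b)_{b\in B}$ satisfies the MIs of $\Sigma$ and violates $\bar u_J\approx\bar v_J$. We may take its values to be positive integers. Overwrite all columns in $K$ with $0$. This preserves the MIs of $\Sigma$, since $K$ is a union of components, and it leaves $\bar u_J$ and $\bar v_J$ unchanged.

Apply Lemma \ref{lem:refine}. In the new family, the variables in $K$ are constant, and every noncyclic variable outside $K$ takes $|B|$ different values. Consider an FD $X\to Y$ of $\Sigma$. If $X\subseteq K$, then $Y$ is constant by \eqref{eq:const}. Otherwise, by safety, the value of $X$ determines $b$. So the FD holds. Likewise, the two sides of an MDE of $\Sigma$ are either both constant or both uniformly distributed on $|B|$ values. Thus the new family satisfies $\Sigma$. By Lemma \ref{lem:refine}(ii), it still violates $\bar u_J\approx\bar v_J$, and hence $\sigma$. This contradicts (i).
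\end{proof}

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a safe set of FDs, MIs, and MDEs. For every FD, MI, or MDE $\sigma$, we have $\Sigma\models\sigma$ if and only if $\Sigma\vdash\sigma$. Moreover, $\Sigma$ has an Armstrong relation.
\end{theorem}
\begin{proof}
The first statement follows from soundness and Lemmas \ref{lem:cycle}, \ref{lem:weights}, and \ref{lem:MI}.

For the second, take $\X_0$ from Lemma \ref{lem:weights}. Let $\sigma_1,\dots,\sigma_l$ be the finitely many MIs over $D$ that $\Sigma$ does not imply, and choose teams $\X_j\models\Sigma$ with $\X_j\not\models\sigma_j$. Write $[v]$ for the component of $v$ in $G(\Sigma)$. For $0\leq j\leq l$, obtain $\X_j'$ from $\X_j$ by replacing each value $a$ of a variable $v$ with $([v],j,a)$ if $v\notin K$, and with $[v]$ if $v\in K$.

In $\X_j$, all the variables of a component contained in $K$ have one common constant value. So on each component we have applied a single injective renaming. Hence $\X_j'$ satisfies $\Sigma$ and the same FDs and MDEs as $\X_j$. It also satisfies the same MIs $\bar u\approx\bar v$ among those with $[u_i]=[v_i]$ for all $i$. For a small $\varepsilon>0$, put
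\[
\X=(1-l\varepsilon)\X_0'+\varepsilon\X_1'+\dots+\varepsilon\X_l'.
\]

Mixtures preserve MIs. A set $X\subseteq K$ is constant in $\X$, whereas a set $X\not\subseteq K$ has disjoint sets of values in the different teams $\X_j'$. Together with \eqref{eq:const}, this shows that the FDs and MDEs of $\Sigma$ are also preserved. Thus $\X\models\Sigma$.

An FD that is not implied fails in $\X_0'$, and therefore in $\X$. For each $X$, list the probabilities of its values in decreasing order and pad the list with zeroes. As $\varepsilon$ tends to $0$, the list for $\X$ tends to the list for $\X_0'$. So for small $\varepsilon$, each of the finitely many MDEs that are not implied fails in $\X$.

Finally, let $\sigma_j$ be $\bar u\approx\bar v$. If $[u_i]\neq[v_i]$ for some $i$, these two variables have no common value in $\X$, and $\sigma_j$ fails. Otherwise, Lemma \ref{lem:MI} gives a position $i$ with $u_i,v_i\notin K$. If $\X$ satisfied $\sigma_j$, then conditioning on the tag $j$ in position $i$ would give $\X_j'\models\sigma_j$, which is false.
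\end{proof}

\subsection{Non-existence of an effective axiomatization for arbitrary sets}\label{sec:undec}

The proof of Lemma \ref{lem:refine} places no conditions on products of the permutations $\pi_\alpha$. A cycle through a key does impose such a condition, and we use this to prove undecidability.

\begin{lemma}\label{lem:key}
Let $\X$ be a team with set of rows $\Omega$ that satisfies $t\to D$ and $t\approx t'$. There is a unique map $T\colon\Omega\to\Omega$ with $(Ts)(t)=s(t')$ for all $s$, and it is a permutation. If $\X\models t\bar u\approx t'\bar v$, then $(Ts)(\bar u)=s(\bar v)$ for all $s\in\Omega$.
\end{lemma}
\begin{proof}
A row is determined by its value of $t$, and $t$ and $t'$ have the same set of values. Hence $T$ exists, is unique, and is surjective. It is a permutation because $\Omega$ is finite. If $\X\models t\bar u\approx t'\bar v$, then for each $s$ some row $s'$ satisfies $s'(t\bar u)=s(t'\bar v)$. The first position forces $s'=Ts$.
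\end{proof}

A \emph{two-counter machine} has a finite set $Q$ of states and an initial state $q_0$. Each nonhalting state $q$ has one instruction, which concerns a counter $r\in\{1,2\}$. An \emph{increment} adds one to the counter and goes to a state $q'$. A \emph{test} goes to a state $q'$ if the counter is zero, and otherwise subtracts one and goes to a state $q''$. The \emph{run} is the sequence of configurations $(q,g)\in Q\times\mathbb N^2$ that starts from $(q_0,(0,0))$.

Minsky \cite{Min67} showed that halting is $\Sigma^0_1$-complete for these machines, and that two counters can simulate three counters $a,b,c$ by storing $2^a3^b5^c$. Add to a given machine a third counter that counts its steps, and apply this simulation. The new run has bounded counter values exactly when the original machine halts. Thus it is $\Pi^0_1$-hard to decide whether the counter values in the run of a two-counter machine are unbounded.

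\begin{theorem}\label{thm:onecycle}
The implication problem for FDs+MIs is $\Pi^0_1$-complete. This remains true when the conclusion is an FD and either one of the following restrictions is imposed.
\begin{itemize}
\item[(i)] The set $\Sigma$ has two MIs, $G(\Sigma)$ has exactly one cycle, and deleting one FD makes $\Sigma$ safe.
\item[(ii)] All MIs of $\Sigma$ have arity two.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:rational}. Given a two-counter machine, let
\[
P=Q\cup\{\zero_1,\zero_2,\pos_1,\pos_2,z\},
\]
and let $\bar p$ list $P$. The set $D$ consists of $P$, two disjoint copies $P^1$ and $P^2$, and four variables $t,t^1,t^2,t^{12}$. For members and subsets of $P$, a superscript $r$ denotes the copy in $P^r$. The set $\Sigma$ contains
\[
t\to D,\qquad t\,t^2\,\bar p\approx t^1\,t^{12}\,\bar p^{\,1},\qquad t\,t^1\,\bar p\approx t^2\,t^{12}\,\bar p^{\,2},
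\]
and the following \emph{local} FDs, where $\leftrightarrow$ abbreviates two FDs.
\begin{itemize}
\item[(a)] For $r\in\{1,2\}$: $\zero_r\leftrightarrow\zero_r^{3-r}$, $\pos_r\leftrightarrow\pos_r^{3-r}$, and $\pos_r\to z$.
\item[(b)] For an increment of counter $r$ in state $q$: $q\to(q')^r\,\pos_r^r$.
\item[(c)] For a test of counter $r$ in state $q$: $q\,\zero_r\to q'$ and $q^r\,\pos_r^r\to q''$.
\end{itemize}
Let $\sigma$ be $q_0\,\zero_1\,\zero_2\to z$. The graph $G(\Sigma)$ consists of the cycle $t,t^1,t^{12},t^2$ and the disjoint paths $p^1,p,p^2$ for $p\in P$. Only the FD $t\to D$ violates safety, so (i) holds. We prove that $\Sigma\models\sigma$ if and only if the run is unbounded.

Let $e_1=(1,0)$ and $e_2=(0,1)$. If $\lambda$ assigns a subset of $P$ to each point of $\Z^2$ or of $\Z_m^2$, write
\[
A_\lambda(g)=\lambda(g)\cup\lambda(g+e_1)^1\cup\lambda(g+e_2)^2.
\]

\emph{Suppose that the run is unbounded.} Let $\X\models\Sigma$, and let $T_r$ be the permutation given by Lemma \ref{lem:key} for $t\approx t^r$. For every row $s$,
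\[
(T_1T_2s)(t)=(T_2s)(t^1)=s(t^{12})=(T_1s)(t^2)=(T_2T_1s)(t).
\]
Hence $T_1$ and $T_2$ commute. Put $T^g=T_1^{g_1}T_2^{g_2}$ for $g\in\Z^2$, and choose $m\geq1$ such that $T_1^m$ and $T_2^m$ are the identity.

Let $s$ and $s'$ be rows that agree on $q_0\,\zero_1\,\zero_2$. Define $\lambda(g)$ to be the set of $p\in P$ on which $T^gs$ and $T^gs'$ agree. By Lemma \ref{lem:key}, the variables of $P\cup P^1\cup P^2$ on which these two rows agree are exactly those of $A_\lambda(g)$. Therefore every $A_\lambda(g)$ is closed under the local FDs. By (a), whether $\zero_r$ or $\pos_r$ belongs to $\lambda(g)$ depends only on $g_r$. In particular, $\zero_r\in\lambda(g)$ whenever $g_r=0$.

We claim that, for every configuration $(q,g)$ of the run,
\[
q\in\lambda(g),\qquad\text{and}\qquad \pos_r\in\lambda(h)\ \text{ whenever $r\in\{1,2\}$ and $1\leq h_r\leq g_r$.}
\]
This holds initially. An increment preserves it by (b) at $g$, together with (a). A test with $g_r=0$ preserves it by the first FD in (c) at $g$. A test with $g_r>0$ preserves it by the second FD in (c) at $g-e_r$. This proves the claim. Some counter $r$ reaches the value $m$, so $\pos_r\in\lambda(me_r)=\lambda(0)$. By (a), $z\in\lambda(0)$. Thus $s(z)=s'(z)$, as required.

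\emph{Suppose that the run is bounded.} Choose $m$ larger than all its counter values, and regard pairs of counter values as elements of $\Z_m^2$. For $g\in\Z_m^2$, let $\lambda(g)$ consist of
\begin{itemize}
\item the states $q$ such that $(q,g)$ occurs in the run,
\item for each $r$, the variable $\zero_r$ if $g_r=0$, and the variable $\pos_r$ otherwise, and
\item the variable $z$ if $g\neq0$.
\end{itemize}
Each $A_\lambda(g)$ is closed under (a) by definition. It is closed under (b) and (c) because the run follows the instructions and no counter reaches $m$.

For $g\in\Z_m^2$ and $j\in\{0,1\}$, define a row $s_{g,j}$ by
\[
s_{g,j}(t)=(g,j),\qquad s_{g,j}(t^r)=(g+e_r,j),\qquad s_{g,j}(t^{12})=(g+e_1+e_2,j),
\]
and, for $p\in P$,
\[
s_{g,j}(p)=\begin{cases}(g,0)&\text{if }p\in\lambda(g),\\(g,j)&\text{otherwise,}\end{cases}
\qquad s_{g,j}(p^r)=s_{g+e_r,j}(p).
\]
Take the uniform distribution on these rows. It satisfies $t\to D$. The right side of the $r$th MI has the same value in $s_{g,j}$ as its left side has in $s_{g+e_r,j}$, so both MIs hold. Rows with different $g$ agree on no variable, while $s_{g,0}$ and $s_{g,1}$ agree exactly on $A_\lambda(g)$. Since the local FDs have nonempty left sides, they all hold. The rows $s_{0,0}$ and $s_{0,1}$ violate $\sigma$.

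For (ii), replace each of the two MIs by all its binary projections that include the first position. The unbounded case used the MIs only through Lemma \ref{lem:key}, which can be applied to one position at a time. The team of the bounded case also satisfies the projections.
\end{proof}

If many cycles are allowed, unary FDs suffice. We use Slobodskoi's theorem \cite{Slo81} (see also \cite[Theorem 2.10]{KY22}): given a finitely presented group and a word $w$ in its generators, it is undecidable whether every homomorphism into a finite group maps $w$ to the identity.

\begin{theorem}\label{thm:binary}
It is undecidable whether a finite set of unary FDs and MIs of arity at most two implies a given unary FD.
\end{theorem}
\begin{proof}
We first normalize an instance of Slobodskoi's problem. Add generators for the inverses, with the corresponding relators, so that $w$ and all relators can be taken to be nonempty positive words. For each prefix of length at least two of these words, add a new generator $c$ with a defining relation $ab=c$. Now $w$ is a generator, and each relator says that some generator $e$ is the identity. Replace this by $ed=d$, where $d$ is one further generator. The last step only adds a free factor $\Z$, which does not change the answer. All relations now have the form $ab=c$, where $a$ and $c$ are different generators.

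Use variables $t,p,p'$ and a variable $t_a$ for each generator $a$. Let $\Sigma$ consist of the FDs $t\to v$ for all variables $v$, and the MIs
\[
t\approx t_a\ \text{ for each generator }a,\qquad
t\,t_b\approx t_a\,t_c\ \text{ for each relation }ab=c,\qquad
t\,p\approx t_w\,p'.
\]
Let $\sigma$ be $p\to p'$.

Suppose that $w$ is trivial in all finite images, and let $\X\models\Sigma$. Let $T_a$ be the permutation of Lemma \ref{lem:key} for $t\approx t_a$. For a relation $ab=c$ and a row $s$,
\[
(T_bT_as)(t)=(T_as)(t_b)=s(t_c)=(T_cs)(t).
\]
So $T_c=T_bT_a$, and $a\mapsto T_a^{-1}$ defines a homomorphism into a finite symmetric group. Hence $T_w$ is the identity. Then $s(p')=(T_ws)(p)=s(p)$ for every row $s$, and $\X\models\sigma$.

Conversely, let $\varphi$ be a homomorphism into a finite group $F$ with $\varphi(w)\neq1$. For $h\in F$ and $j\in\{0,1\}$, put $s_{h,j}(t)=(h,j)$ and $s_{h,j}(t_a)=(h\varphi(a),j)$. Let $s_{h,j}(p)$ be $j$ if $h=\varphi(w)$ and $0$ otherwise, and put $s_{h,j}(p')=s_{h\varphi(w),j}(p)$. Take the uniform distribution on these rows. The variable $t$ determines the row. If the right side of an MI of $\Sigma$ begins with $t_a$, then its value in $s_{h,j}$ equals the value of the left side in $s_{h\varphi(a),j}$. So the team satisfies $\Sigma$. The rows $s_{1,0}$ and $s_{1,1}$ agree on $p$ and differ on $p'$.
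\end{proof}

\begin{corollary}
No sound proof system with a recursively enumerable derivability relation is complete for FDs+MIs. This holds even for unary FDs and MIs of arity at most two.
\end{corollary}
\begin{proof}
Such a system, together with Lemma \ref{lem:rational}, would decide the problem of Theorem \ref{thm:binary}.
\end{proof}

\section{Simulating MIs with MDEs in safe sets}\label{sec:sim}

An MI requires actual values to match, whereas the MDEs between its projections permit unrelated renamings. For safe sets, this difference has no effect on which FDs and MDEs are implied. Let $\Sigma^*$ consist of the FDs of $\Sigma$ and the atoms of $E(\Sigma)$.

\begin{theorem}\label{thm:sim}
Let $\sigma$ be an FD or an MDE. For every $\Sigma$, if $\Sigma\vdash\sigma$, then $\Sigma^*\models\sigma$. If $\Sigma$ is safe, then $\Sigma\models\sigma$ if and only if $\Sigma^*\models\sigma$.
\end{theorem}
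\begin{proof}
Reinterpret $\bar x\approx\bar y$ as the conjunction of $\var(\bar x_I)\approx^*\var(\bar y_I)$ over all $I$. The rules MI1--MI4 and MI \& MDE remain sound. So does MI \& FD, because its premises still make $u$ and $v$ constant, and adding constant variables does not affect an MDE. Under this reading, $\Sigma$ says exactly $\Sigma^*$, which proves the first statement. The second follows from the first, Theorem \ref{thm:main}, and the fact that $\Sigma$ implies every member of $\Sigma^*$.
\end{proof}

\begin{example}\label{ex:unsafe}
The set $\Sigma=\{xy\approx xz,\ x\to y\}$ is not safe, since $G(\Sigma)$ has a loop at $x$. It forces $y$ and $z$ to be equal in every row, so $\Sigma\models y\to z$. The team in Table \ref{tab:unsafe} satisfies $\Sigma^*$ and violates $y\to z$. Hence both the simulation and the completeness of our rules fail for this set.
\end{example}

\begin{table}[h]
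\centering
\caption{The team of Example \ref{ex:unsafe}.}\label{tab:unsafe}
\begin{tabular}{cccc}
\toprule
$x$&$y$&$z$&$\X$\\
\midrule
0&0&0&$1/3$\\
1&0&1&$1/3$\\
2&1&0&$1/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Complexity of the implication problem for safe sets}\label{sec:complexity}

Let $D$ be the set of variables in $\Sigma\cup\{\sigma\}$, let $n$ be the size of the input, and let $k\geq1$ bound the arity of the MIs in $\Sigma$. Safety can be checked in polynomial time, and we assume that $\Sigma$ is safe. The graph $H(\Sigma,\Delta)$ has exponentially many vertices, but only a part of it is needed. Let $\mathcal N$ consist of the sides of the atoms in $E(\Sigma)$ and, if $\sigma$ is an MDE, the sides of $\sigma$. Then $|\mathcal N|=O(2^kn)$. As in \cite{CKV90,Hir23}, the algorithm alternates between computing closures and reversing edges.
\begin{itemize}
\item[(i)] Let $\Delta$ be the set of FDs of $\Sigma$.
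\item[(ii)] Compute the subgraph of $H(\Sigma,\Delta)$ induced by $\mathcal N$, and its strongly connected components.
\item[(iii)] If some red edge from $X$ to $Y$ inside a component has no red reverse, add $Y\to X$ to $\Delta$ and return to (ii). Otherwise output $\Delta$.
\end{itemize}

\begin{lemma}\label{lem:alg}
The algorithm takes time polynomial in $n$ and $|\mathcal N|$, and its output $\Delta$ is saturated for $\Sigma$. Reachability between members of $\mathcal N$ is the same in $H(\Sigma,\Delta)$ as in the induced subgraph.
\end{lemma}
\begin{proof}
Each addition enlarges $\cl_\Delta(Y)$ for some $Y\in\mathcal N$, so there are at most $|\mathcal N|\cdot|D|$ additions. Closures \cite{BB79} and strongly connected components can be computed in polynomial time. By Lemma \ref{lem:cycle} and induction, every added FD is derivable from $\Sigma$.

The red edges form a transitive relation, so each maximal red segment of a walk can be replaced by one red edge. The ends of all blue edges are in $\mathcal N$. Thus a walk between members of $\mathcal N$ can be shortened to a walk inside $\mathcal N$, which proves the last statement.

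Finally, consider a red edge from $X$ to $Y$ on a closed walk in $H(\Sigma,\Delta)$. If the walk is entirely red, the reverse edge is red by transitivity. Otherwise the edge lies in a maximal red segment from some $X'\in\mathcal N$ to some $Y'\in\mathcal N$. Shortening the walk shows that the red edge from $X'$ to $Y'$ lies inside a component of the induced subgraph. Since the algorithm has stopped, there is a red edge from $Y'$ to $X'$. The red walk $Y,Y',X',X$ now gives a red edge from $Y$ to $X$.
\end{proof}

By Lemma \ref{lem:weights}, we can decide an FD $X\to Y$ by computing $\cl_\Delta(X)$, and an MDE by inspecting the components of the induced subgraph.

For an MI, we compute $K=\cl_\Delta(\emptyset)$ and use Lemma \ref{lem:MI}(ii). This requires a test for derivability by MI1--MI4. Form an undirected graph on tuples, with an edge for each atom obtained from an MI of $\Sigma$ by one application of MI4. It has $O(k!\,n)$ edges. The relation ``equal or connected in this graph'' contains the MIs of $\Sigma$ and consists of derivable atoms. It is closed under MI1--MI3, and also under MI4, which can be applied to every edge of a path. So it is exactly derivability by MI1--MI4. We have proved the following.

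\begin{theorem}\label{thm:upper}
Implication of an arbitrary FD, MI, or MDE by a safe set whose MIs have arity at most $k$ can be decided in time $(k+1)^{O(k)}n^{O(1)}$. For each fixed $k$, the problem is in polynomial time, with no bound on the arities of the FDs and MDEs.
\end{theorem}

The dependence on $k$ cannot be made polynomial.

\begin{theorem}\label{thm:exptime}
Implication from safe sets is EXPTIME-complete. Hardness holds already when $\Sigma$ consists of FDs and two MIs, $G(\Sigma)$ is a forest, and the conclusion is an FD.
\end{theorem}
\begin{proof}
Membership follows from Theorem \ref{thm:upper}. Every language in EXPTIME is accepted by an alternating one-tape Turing machine that uses polynomial space \cite{CKS81}. Fix such a machine and an input, and let $m$ be the space bound. By adding a step counter, we may assume that all computation paths are finite. The states are existential, universal, accepting, or rejecting, and the last two kinds halt. We may also assume that each nonhalting configuration $c$ has two successors $c_1,c_2$, possibly equal, given by transition functions $\delta_1,\delta_2$. Only configurations reachable from the initial configuration $c_{\mathrm{in}}$ are considered. They form a finite acyclic directed graph, on which acceptance is defined by the usual induction.

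Let $\Gamma$ be the tape alphabet and $Q$ the set of states. Let $P$ consist of a variable $z$ and variables $p_{i,\gamma}$ for $1\leq i\leq m$ and $\gamma\in\Gamma\cup(Q\times\Gamma)$. A configuration $c$ is represented by the set $S(c)$ of the $m$ variables that describe its cells. Exactly one of these is a \emph{head variable} $p_{h,(q,a)}$. Take two disjoint copies $P^1,P^2$ of $P$, and let $\bar p$ list $P$. The MIs of $\Sigma$ are
\[
\bar p\approx\bar p^{\,1}\qquad\text{and}\qquad\bar p\approx\bar p^{\,2},
\]
so $G(\Sigma)$ is a forest. For each head variable $u=p_{h,(q,a)}$, we add the following FDs, omitting any that refer to a nonexistent cell.
\begin{itemize}
\item[(a)] If $q$ is nonhalting, $r\in\{1,2\}$, and $\delta_r(q,a)=(q',a',d)$ with $d=\pm1$, we add
\[
u\to p^r_{h,a'},\qquad u\,p_{h+d,\gamma}\to p^r_{h+d,(q',\gamma)},\qquad u\,p_{i,\gamma}\to p^r_{i,\gamma}
\]
for all $\gamma\in\Gamma$ and $i\notin\{h,h+d\}$.
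\item[(b)] If $q$ is accepting, we add $u\to z$. If it is existential, we add $uz^1\to z$ and $uz^2\to z$. If it is universal, we add $uz^1z^2\to z$.
\end{itemize}
This takes polynomial time. We claim that $\Sigma\models S(c_{\mathrm{in}})\to z$ if and only if $c_{\mathrm{in}}$ is accepting.

We first show by induction that $\Sigma\models S(c)\to z$ for every accepting $c$. For halting $c$, this follows from (b). For nonhalting $c$, the FDs in (a) give $S(c)\to S(c_r)^r$. If $c_r$ is accepting, then $S(c_r)\to z$ is implied by the induction hypothesis. So is $S(c_r)^r\to z^r$, because $\bar p$ and $\bar p^{\,r}$ take the same tuples of values. Now (b) gives $S(c)\to z$.

For the converse, we use Lemma \ref{lem:sets}. Let $R(c)$ be $S(c)\cup\{z\}$ if $c$ is accepting, and $S(c)$ otherwise. Put
\[
C(c)=\begin{cases}R(c)\cup R(c_1)^1\cup R(c_2)^2&\text{if $c$ is nonhalting,}\\R(c)&\text{if $c$ is halting.}\end{cases}
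\]
The set $C(c)$ is closed under (a) by the definition of the successors, and under (b) by the definition of acceptance. Each set $R(c)^r$ is closed as well, since every FD has a variable of $P$ on its left.

Define positive integers $w(c)$ by recursion along the acyclic configuration graph:
\[
w(c)=1+w_1(c)+w_2(c),\qquad w_r(c)=\sum_{c'\,:\,c'_r=c}w(c').
\]
Consider the family that has, for each $c$, exactly $w(c)$ copies of $C(c)$ and $w(c)-w_r(c)$ copies of $R(c)^r$ for $r=1,2$. For each $c$, exactly $w(c)$ members intersect $P$ in $R(c)$. Also, exactly $w_r(c)+(w(c)-w_r(c))=w(c)$ members intersect $P^r$ in $R(c)^r$. All remaining intersections with $P$ or $P^r$ are empty. Hence $\nu(X)=\nu(X^r)$ for every $X\subseteq P$, and Lemma \ref{lem:sets} gives a team satisfying $\Sigma$. If $c_{\mathrm{in}}$ is not accepting, then $C(c_{\mathrm{in}})$ contains $S(c_{\mathrm{in}})$ but not $z$. By Lemma \ref{lem:sets}(i), the team violates $S(c_{\mathrm{in}})\to z$.
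\end{proof}

\section{Conclusion}

A complete axiomatization and Armstrong relations exist for safe sets of FDs, MIs, and MDEs of all arities. Implication from these sets is in polynomial time when the arity of the MIs is bounded, and EXPTIME-complete otherwise. For arbitrary sets there is no effective complete axiomatization, and one cycle through a key is enough to make implication undecidable. This answers the first question of \cite{Hir23}. We have not resolved the following.
\begin{itemize}
\item[(i)] Is implication decidable for FDs together with a single MI, with no safety assumption? Theorem \ref{thm:onecycle} uses two MIs.
\item[(ii)] How small can Armstrong relations for safe sets be? Our construction in Lemma \ref{lem:weights} gives only a doubly exponential bound on the number of rows.
\item[(iii)] Which fragments of probabilistic independence can be added to safe sets without losing decidability?
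\end{itemize}

\begin{thebibliography}{99}

\bibitem{Arm74} W.~W. Armstrong. Dependency structures of data base relationships. In \emph{Proc. IFIP Congress}, 580--583, 1974.

\bibitem{BB79} C.~Beeri and P.~A. Bernstein. Computational problems related to the design of normal form relational schemas. \emph{ACM Trans. Database Syst.} 4 (1979), 30--59.

\bibitem{BDFS84} C.~Beeri, M.~Dowd, R.~Fagin, and R.~Statman. On the structure of Armstrong relations for functional dependencies. \emph{J. ACM} 31 (1984), 30--46.

\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{J. ACM} 28 (1981), 114--133.

\bibitem{CV85} A.~K. Chandra and M.~Y. Vardi. The implication problem for functional and inclusion dependencies is undecidable. \emph{SIAM J. Comput.} 14 (1985), 671--677.

\bibitem{CKV90} S.~S. Cosmadakis, P.~C. Kanellakis, and M.~Y. Vardi. Polynomial-time implication problems for unary inclusion dependencies. \emph{J. ACM} 37 (1990), 15--46.

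\bibitem{GK72} Yu.~Sh. Gurevich and I.~O. Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Math. J.} 13 (1972), 319--321.

\bibitem{HIV26} M.~Hannula, T.~Ismikhanov, and J.~Virtema. Dichotomy for axiomatising inclusion dependencies on K-databases. arXiv:2602.18390, 2026.

\bibitem{HV22} M.~Hannula and J.~Virtema. Tractability frontiers in probabilistic team semantics and existential second-order logic over the reals. \emph{Ann. Pure Appl. Logic} 173 (2022). arXiv:2012.12830.

\bibitem{Hir23} M.~Hirvonen. The implication problem for functional dependencies and variants of marginal distribution equivalences. arXiv:2312.03579, 2023.

\bibitem{Hir24} M.~Hirvonen. Axiomatization of implication for probabilistic independence and unary variants of marginal identity and marginal distribution equivalence. In \emph{Proc. FoIKS}, 2024.

\bibitem{Hir25} M.~Hirvonen. Implication problems over positive semirings. In \emph{Proc. FoIKS}, 2026. Expanded version: arXiv:2510.08112.

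\bibitem{KY22} L.~K\"uhne and G.~Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

\bibitem{Li22} C.~T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461, 2022.

\bibitem{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Mit83} J.~C. Mitchell. The implication problem for functional and inclusion dependencies. \emph{Information and Control} 56 (1983), 154--173.

\bibitem{Slo81} A.~M. Slobodskoi. Unsolvability of the universal theory of finite groups. \emph{Algebra and Logic} 20 (1981), 139--156.

\end{thebibliography}
\end{document}
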